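# The Curse of State Dimension in Distributional Off-Policy Evaluation under the Supremum Wasserstein Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

In distributional off-policy evaluation, a sparse and smooth generator of the multivariate return has been proposed as a remedy for the curse of dimensionality. We study what this assumption delivers when the state space is large and the 1-Wasserstein error is measured uniformly over initial states. Suppose that, for each action, every coordinate of the generator is $\beta$-Hölder, $\beta\ge1$, and depends on at most $d\ge4$ latent or state variables. Let the state have dimension $p\ge2$, and let the possibly random reward have dimension at least $p+d$. Under coverage and mixing conditions, with a fixed discount factor, the minimax error from $n$ transitions on the unit cube is $n^{-\beta/(p\beta+d)}$ up to logarithms. The familiar exponent $\beta/(2\beta+d)$ is therefore optimal for $p=2$ and unattainable for $p\ge3$, and no degree of smoothness gives an exponent above $1/p$. Under the same conditions, we determine the rate on every regular grid, jointly in the sample size and the number of states. The upper bound needs neither Bellman completeness nor any assumption on optimal discriminators.

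**Keywords:** Distributional reinforcement learning; Off-policy evaluation; Multivariate reward; Minimax lower bound; Curse of dimensionality

## 1 Introduction

Batch reinforcement learning (RL) assesses a target policy using data collected under another policy. When several outcomes matter at once, such as benefit and toxicity, the natural target is the joint distribution of the discounted rewards. When decisions concern individuals, this distribution is needed at every initial state, and a guarantee on average over states does not suffice.

Qi et al. (2025) studied this problem with a Wasserstein generative adversarial network (GAN). They represent the return as $\mathbb G^\pi(\mathbf Z,s,a)$, where $\mathbf Z$ is uniform noise and each coordinate of $\mathbb G^\pi$ is a $\beta$-Hölder function of at most $d$ arguments. They also assume that optimal discriminators are $\theta$-Hölder functions of at most $d_h$ arguments. With $n$ transitions, their error bound in the supremum Wasserstein metric has order

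$$\{n^{-\beta/(2\beta+d)}+n^{-\theta/(2\theta+d_h)}\}\log^2n. \tag{1}$$

The state dimension $p$ is absent from these exponents. However, the state space is finite, and the constant in (1) contains the reciprocal of the smallest visitation probability, which is at least the number of states. This leaves open how much the generator assumption helps on the large state spaces that motivate it.

We answer this question on a grid of $L^p$ states, including the continuum $L=\infty$. We keep the generator assumption, imposed for each action, and drop the discriminator assumption. Suppose that $p\ge2$, $d\ge4$, and the reward, which may be random, has dimension $m\ge p+d$. Under coverage and mixing, the minimax error is, up to logarithms,

$$r_p(n,L)=\min\left\{n^{-\frac{\beta}{p\beta+d}},\ \Big(\frac{L^{p-2}}{n}\Big)^{\frac{\beta}{2\beta+d}},\ \Big(\frac{L^{p}}{n}\Big)^{\frac{\beta}{2\beta+d-2}}\right\}. \tag{2}$$

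Only the first term is present when $L=\infty$.

The first two terms are our main finding. On a fine state space, the coefficient $2$ in the exponent $\beta/(2\beta+d)$ must be replaced by the full state dimension. On a finite grid with $\beta>1$, the exponent $\beta/(2\beta+d)$ is sharp over a polynomial range of sample sizes, with effective sample size $n/|\mathcal S|^{1-2/p}$. The lower bound holds at one known initial state, with independent uniform states in the data and generators that are affine in the state.

### 1.1 Related Work

For scalar rewards and tabular models, Rowland et al. (2024) and Peng et al. (2024) obtained near-minimax guarantees. With function approximation, Wu et al. (2023) analyzed fitted likelihood estimation under Bellman completeness, and Kuang et al. (2026) analyzed deep quantile regression under a loss integrated over states. Hong et al. (2025) avoided completeness and adopted an integrated loss because supremum distances are difficult to control on large state spaces. Our lower bound quantifies that difficulty for the model of Qi et al. (2025).

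The sparse generator class is due to Haas and Richter (2020). For one distribution with $d$ latent variables, Chae (2022) proved a lower bound with exponent $\beta/(2\beta+d-2)$, and Stéphanovitch et al. (2024) attained this exponent for generators on a torus. It appears in the third term of (2), which we include for completeness. For conditional distributions, Tang and Yang (2025) and Park et al. (2026) obtained minimax rates under integrated losses and other regularity conditions. In sup-norm regression (Stone, 1982) and $Q$-function estimation (Chen and Qi, 2022), the exponent tends to $1/2$ as smoothness grows. In our problem on the cube it tends to $1/p$. We know of no earlier result giving the first two terms of (2).

Several of our tools are borrowed. Choosing one discriminator for each pair in a net goes back to Yatracos (1985), and Chae (2022) used it for GANs. Multiscale decompositions of Wasserstein distances appear in Niles-Weed and Berthet (2022). That local averaging preserves Bellman contraction underlies Gordon (1995) and Xie and Jiang (2021). The lower bound combines standard bump perturbations and Assouad's method (Tsybakov, 2009) with parity encoding, as in secret sharing and wiretap coding (Wyner, 1975). We add a sparse smooth generator that hides the parity except near one state, and a multiscale Bellman test that matches the resulting bound.

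Section 2 gives the model and an example. Section 3 constructs the estimator, Section 4 states the bounds, and Section 5 concludes. The remaining proofs are in the appendix.

## 2 Preliminaries and a Motivating Example

### 2.1 Problem Formulation and Notations

Fix $p\ge2$. For an integer $L\ge2$, let $\mathcal S=\{0,1/L,\dots,(L-1)/L\}^p$. For $L=\infty$, let $\mathcal S=[0,1)^p$ and $1/L=0$. Write $\lambda$ for the uniform distribution on $\mathcal S$. The action set $\mathcal A$ is finite and contains $0$ and $1$.

**Assumption 1.** *Given the history up to $X_t=(S_t,A_t)$, the pair $(R_t,S_{t+1})$ is drawn from a kernel $P(\cdot\mid X_t)$. The rewards $R_t\in\mathbb R^m$ are uniformly bounded.*

**Assumption 2.** *The data $\{(S_{i,t},A_{i,t},R_{i,t},S_{i,t+1})\}_{1\le i\le N,\,0\le t<T}$ are $N$ independent and identically distributed trajectories under a stationary policy $b$.*

Put $n=NT$ and fix $\gamma\in[0,1)$. For a known stationary target policy $\pi$, let $\eta^\pi(s,a)$ be the law of $Y=\sum_{t\ge0}\gamma^tR_t$ given $X_0=(s,a)$, when later actions follow $\pi$. The loss is

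$$\overline W_1(\eta,\eta^\pi)=\sup_{s\in\mathcal S,\,a\in\mathcal A}W_1\{\eta(s,a),\eta^\pi(s,a)\},\qquad W_1(\mu,\nu)=\sup_{\|f\|_{\rm Lip}\le1}\int f\,d(\mu-\nu).$$

For $\beta\ge1$, put $v=\lceil\beta\rceil-1$. A function has $C^\beta$ norm at most $K$ if its derivatives of orders $0,\dots,v$ are bounded by $K$, and those of order $v$ are $(\beta-v)$-Hölder with constant $K$.

**Definition 2.1.** *The class $\mathcal G=\mathcal G(d,\beta,K)$ consists of the maps $\mathbb G:[0,1]^m\times[0,1]^p\times\mathcal A\to\mathbb R^m$ such that every $\mathbb G_i(\cdot,\cdot,a)$ has $C^\beta$ norm at most $K$ and depends on at most $d$ of its $m+p$ arguments.*

Write $\eta_{\mathbb G}(s,a)$ for the law of $\mathbb G(\mathbf Z,s,a)$, where $\mathbf Z$ is uniform on $[0,1]^m$.

**Assumption 3.** *There is $\mathbb G^\pi\in\mathcal G$ with $\eta_{\mathbb G^\pi}=\eta^\pi$ on $\mathcal S\times\mathcal A$.*

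Constants $c,C$, those implicit in $\lesssim$, and thresholds for "large $n$" may depend on $p,m,d,\beta,K,\gamma,|\mathcal A|$ and the constants in Assumptions 4 and 5 below. They never depend on $L$, $N$, $T$ or the accuracy parameter $\varepsilon$. Total variation (TV) is the largest difference between probabilities of an event.

### 2.2 A Motivating Example

A two-point construction already exhibits the barrier $n^{-1/p}$. Take $\gamma=0$, $L=\infty$, $m=p+1$, and independent uniform states.

Split $\{0,1\}^p$ into its two parity classes $\Sigma_+$ and $\Sigma_-$, with $(1,\dots,1)\in\Sigma_+$. Under hypothesis $\pm$, divide $[0,1]$ into $2^{p-1}$ equal intervals labeled by the elements of $\Sigma_\pm$, and let $\sigma(t)$ be the label at $t$. Let $\phi:[0,1]\to[0,1]$ repeat the same nonzero smooth bump on every interval, vanishing near the endpoints. For $0<\ell\le1$, set $Y_m=0$ and

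$$Y_j=s_jZ_j+\ell\,\phi(Z_m)\,\sigma_j(Z_m),\qquad 1\le j\le p.$$

Each coordinate is infinitely differentiable and has three arguments. Its derivatives are bounded uniformly in $\ell$.

Condition on $\phi(Z_m)$. The laws of $Y_j$ under $\sigma_j=0$ and $\sigma_j=1$ share a component of mass $1-\min(1,\ell/s_j)$. With that probability, the $j$th bit is effectively erased. Any $p-1$ bits are uniform under both hypotheses, so a single erasure removes all information. The TV distance between the two laws of the data is thus at most

$$n\int\prod_{j=1}^p\min(1,\ell/s_j)\,ds=n\{\ell\log(e/\ell)\}^p.$$

For $\ell=n^{-1/p}/(2\log n)$ and large $n$, this is at most $1/4$.

At $s=0$, however, $\mathbb E\min_{j\le p}Y_j$ equals $2^{1-p}\ell\int\phi$ under one hypothesis and zero under the other. Even this one Lipschitz utility cannot be estimated to an accuracy of smaller order than $n^{-1/p}/\log n$. The sharp lower bound will hide a whole nonparametric problem behind the parity.

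## 3 Distributional Off-Policy Evaluation via Multiscale Bellman Tests

The example suggests that fine features of the return can be compared only between very close states. We therefore pair each resolution in the return with its own partition of the state space.

Fix $\varepsilon\in(0,1/2)$. Put $h=\varepsilon^{1/\beta}$, $\vartheta=\max(\gamma,1/2)$ and $\ell_j=\vartheta^j$ for $0\le j\le J$, where $J$ is the largest index with $\ell_J\ge\varepsilon$.

### 3.1 Distributional Bellman Equation

The Markov property gives the distributional Bellman equation (Bellemare et al., 2017):

$$R_t+\gamma\,\mathbb G^\pi(\mathbf Z,S_{t+1},A')\ \big|\ X_t\ \sim\ \eta^\pi(X_t), \tag{3}$$

where $A'\sim\pi(\cdot\mid S_{t+1})$ and $\mathbf Z$ is independent of the other variables.

Let $\mathcal F_j$ consist of the smooth $f:\mathbb R^m\to\mathbb R$ with

$$\|\partial^\alpha f\|_\infty\le\ell_j^{\,1-|\alpha|}\quad\text{for all }|\alpha|\ge1,$$

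and, when $j\ge1$, also $\|f\|_\infty\le\ell_j$. All these functions are $\sqrt m$-Lipschitz. Define the pseudometric $\Delta_j(\mu,\nu)=\sup_{f\in\mathcal F_j}\int f\,d(\mu-\nu)$.

**Lemma 1.** *If $f\in\mathcal F_j$ and $r\in\mathbb R^m$, then $\vartheta^{-1}f(r+\gamma\,\cdot)\in\mathcal F_{\max(j-1,0)}$.*

**Lemma 2.** *For laws $\mu,\nu$ on $[-K,K]^m$, we have $W_1(\mu,\nu)\lesssim\varepsilon+\sum_{j=0}^J\Delta_j(\mu,\nu)$.*

Thus $\max_j\Delta_j$ contracts under a Bellman step and controls $W_1$ up to a logarithm and an error of order $\varepsilon$.

### 3.2 Discriminators and State Partitions

Put $u_j=\min(\ell_j,h)$, $\kappa_j=\{h\max(\ell_j,h)\}^{1/2}$ and $\Lambda=\lceil\log_2(1/\varepsilon)\rceil$. Let $\mathcal M$ be the set of all laws $\eta_{\mathbb G}(s,a)$ with $\mathbb G\in\mathcal G$.

**Lemma 3.** *There is a finite set $\mathcal H_j\subset\mathcal F_j$ with $\log|\mathcal H_j|\lesssim\kappa_j^{-d}\Lambda$ such that*

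$$\Delta_j(\mu,\nu)\le\max_{f\in\mathcal H_j}\int f\,d(\mu-\nu)+C\varepsilon\qquad\text{for all }\mu,\nu\in\mathcal M.$$

Divide $[0,1)^p$ into half-open cubes of side $w_j=1/\lceil C_*\Lambda^2/u_j\rceil$. Their nonempty intersections with $\mathcal S$ are called cells and form a partition $\mathcal B_j$. The next lemma shows that a nearly maximal discrepancy persists throughout a cell.

**Lemma 4.** *Let $C_*$ be a sufficiently large constant. For $\mathbb G,\mathbb G'\in\mathcal G$, $a\in\mathcal A$ and $f\in\mathcal F_j$, define $F(s)=\mathbb Ef(\mathbb G(\mathbf Z,s,a))-\mathbb Ef(\mathbb G'(\mathbf Z,s,a))$. If $s,s'$ belong to the same cell of $\mathcal B_j$, then*

$$|F(s)-F(s')|\le\frac{1-\vartheta}{2}\sup_{\mathcal S}|F|+C\varepsilon.$$

### 3.3 Estimation

Define the residual of one transition by

$$\delta_{i,t}(\mathbb G,f)=\sum_{a'}\pi(a'\mid S_{i,t+1})\,\mathbb E_{\mathbf Z}f\big(R_{i,t}+\gamma\mathbb G(\mathbf Z,S_{i,t+1},a')\big)-\mathbb E_{\mathbf Z}f\big(\mathbb G(\mathbf Z,S_{i,t},A_{i,t})\big).$$

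Let $I(B,a)=\{(i,t):S_{i,t}\in B,\ A_{i,t}=a\}$. With empty averages set to zero, put

$$\widehat W(\mathbb G)=\max_{0\le j\le J}\ \max_{B\in\mathcal B_j,\ a\in\mathcal A,\ f\in\mathcal H_j}\ \Big|\frac1{|I(B,a)|}\sum_{(i,t)\in I(B,a)}\delta_{i,t}(\mathbb G,f)\Big|. \tag{4}$$

The estimator $\widehat{\mathbb G}^\pi$ minimizes $\widehat W$ over a fixed finite $\varepsilon$-net of $\mathcal G$ in the uniform norm. Such a net exists within $\mathcal G$ by the Arzelà–Ascoli theorem. The estimator uses $d,\beta,K$, but does not need to know which arguments are active. We make no claim of computational efficiency.

## 4 Statistical Analysis

We impose coverage and mixing in forms that remain meaningful as $L$ grows. Fix $0<c_0\le1/(2|\mathcal A|)$, $C_0\ge1$ and $\rho\in[1/2,1)$.

**Assumption 4.** *For all measurable $B\subset\mathcal S$ and $a\in\mathcal A$, $\ T^{-1}\sum_{t<T}\Pr(S_t\in B,A_t=a)\ge c_0\lambda(B)$.*

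**Assumption 5.** *Under $b$, there is a law $\nu^b$ with $\mathbb E\|\mathrm{Law}(X_{t+k}\mid X_t)-\nu^b\|_{\rm TV}\le C_0\rho^k$ for all $t\ge0$ and $k\ge1$.*

The trajectories need not be stationary. Our first result is a deterministic reduction to the empirical loss.

**Theorem 1.** *Suppose that Assumption 3 holds and every $I(B,a)$ in (4) is nonempty. Then every $\mathbb G\in\mathcal G$ satisfies*

$$\overline W_1(\eta_{\mathbb G},\eta^\pi)\lesssim\{\widehat W(\mathbb G)+\widehat W(\mathbb G^\pi)+\varepsilon\}\log(1/\varepsilon).$$

Concentration is therefore needed only at the true generator, and nothing has to be assumed about the Bellman images of other generators.

**Theorem 2.** *Let $p\ge2$, $d\ge4$, $\beta\ge1$ and $m\ge1$, and take $\varepsilon=r_p(n,L)\log^{p+1}n$. Under Assumptions 1–5, for large $n$, with probability at least $1-1/n$,*

$$\overline W_1(\eta_{\widehat{\mathbb G}^\pi},\eta^\pi)\lesssim r_p(n,L)\log^{p+2}n.$$

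Next we show how far any estimator can go. Below, $\sup$ ranges over kernels, initial laws and policies satisfying Assumptions 1–5, and $\inf$ ranges over all estimators, which may know $\pi$ and $b$.

**Theorem 3.** *Let $d\ge3$, $\beta\ge1$ and $q=\min(p,m-d)\ge2$. For large $n$,*

$$\inf_{\widehat\eta}\sup\ \mathbb E\,W_1\{\widehat\eta(\mathbf 0,1),\eta^\pi(\mathbf 0,1)\}\gtrsim r_q(n,L)\log^{-q/2}n.$$

*The bound holds within the subclass in which the observed states are independent and uniform and $\mathbb G^\pi$ is affine in $s$. When $L=\infty$, it also holds within the subclass in which $R_t$ is a known deterministic function of $(S_t,A_t,S_{t+1})$.*

The loss of our estimator is bounded, and $r_p(n,L)\ge n^{-1/2}$. Hence Theorem 2 also holds in expectation, and the two bounds combine as follows.

**Corollary 1.** *Let $p\ge2$, $d\ge4$, $\beta\ge1$ and $m\ge p+d$. For large $n=NT$, uniformly in $L,N,T$,*

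$$r_p(n,L)\log^{-p/2}n\ \lesssim\ \inf_{\widehat\eta}\sup\ \mathbb E\,\overline W_1(\widehat\eta,\eta^\pi)\ \lesssim\ r_p(n,L)\log^{p+2}n.$$

The three terms of (2) apply in the following ranges.

| Sample size | Minimax error, up to logarithms |
|---|---|
| $n\le L^{p+d/\beta}$ | $n^{-\beta/(p\beta+d)}$ |
| $L^{p+d/\beta}\le n\le L^{p+2\beta+d-2}$ | $(L^{p-2}/n)^{\beta/(2\beta+d)}$ |
| $n\ge L^{p+2\beta+d-2}$ | $(L^p/n)^{\beta/(2\beta+d-2)}$ |

In this setting, the rate $n^{-\beta/(2\beta+d)}$ is attainable up to logarithms, uniformly in the number of states, exactly when $p=2$. For example, take $\beta=d=4$, $p=20$, $m\ge24$ and $L=\infty$. The first exponent in (1) is $1/3$, whereas the minimax exponent is $1/21$.

Three points matter when comparing with Qi et al. (2025).

First, Theorem 3 does not contradict (1), whose constant grows with $|\mathcal S|$ and which restricts the discriminators. It shows that the generator assumption alone cannot remove the state dimension.

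Second, their formal model has a known deterministic reward, although they also discuss reward noise and use it in experiments. Our lower bound uses reward noise when $L$ is finite.

Third, they count the action as an argument of the generator, while we treat it as a label. Their convention gives a smaller class, so Theorem 2 still applies. Under their convention, the models in Theorem 3 have $d+1$ arguments, which leaves the barrier $n^{-1/p}$ intact. When $\gamma=0$, all actions in those models can share one reward law, and $d$ arguments suffice.

## 5 Conclusion

Under coverage and mixing, we have determined the minimax supremum Wasserstein error for sparse Hölder generators, up to logarithms, when $p\ge2$, $d\ge4$ and $m\ge p+d$. Although each coordinate of the return involves few variables, the dependence among coordinates may be visible only in a region that is small in all $p$ state directions. We have not determined the exact rate for $d\le3$ or $m<p+d$, the sharp logarithmic factors, or the dependence on $\gamma$.

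## References

Bellemare, M. G., Dabney, W. and Munos, R. (2017), 'A distributional perspective on reinforcement learning', *International Conference on Machine Learning*.

Chae, M. (2022), 'Rates of convergence for nonparametric estimation of singular distributions using generative adversarial networks', arXiv:2202.02890.

Chen, X. and Qi, Z. (2022), 'On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation', *International Conference on Machine Learning*.

DeVore, R. A. and Lorentz, G. G. (1993), *Constructive Approximation*, Springer.

Gordon, G. J. (1995), 'Stable function approximation in dynamic programming', *International Conference on Machine Learning*.

Haas, M. and Richter, S. (2020), 'Statistical analysis of Wasserstein GANs with applications to time series forecasting', arXiv:2011.03074.

Hong, S., Qi, Z. and Wong, R. K. W. (2025), 'Distributional off-policy evaluation with Bellman residual minimization', *International Conference on Artificial Intelligence and Statistics*.

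Kuang, Q., Wang, C., Jiao, Y. and Zhou, F. (2026), 'Distributional off-policy evaluation with deep quantile process regression', arXiv:2604.18143.

Nikol'skii, S. M. (1975), *Approximation of Functions of Several Variables and Imbedding Theorems*, Springer.

Niles-Weed, J. and Berthet, Q. (2022), 'Minimax estimation of smooth densities in Wasserstein distance', *The Annals of Statistics* **50**.

Park, S., Moon, K.-S. and Kim, H. (2026), 'Minimax rates for conditional generative learning under Wasserstein loss', arXiv:2610.35490.

Peng, Y., Zhang, L. and Zhang, Z. (2024), 'Statistical efficiency of distributional temporal difference learning', *Advances in Neural Information Processing Systems*.

Qi, Z., Bai, C., Wang, Z. and Wang, L. (2025), 'Distributional off-policy evaluation in reinforcement learning', *Journal of the American Statistical Association*, doi:10.1080/01621459.2025.2506197. Our comparisons refer to the preprint version.

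Rowland, M., Wenliang, L. K., Munos, R., Lyle, C., Tang, Y. and Dabney, W. (2024), 'Near-minimax-optimal distributional reinforcement learning with a generative model', *Advances in Neural Information Processing Systems*.

Stéphanovitch, A., Aamari, E. and Levrard, C. (2024), 'Wasserstein generative adversarial networks are minimax optimal distribution estimators', *The Annals of Statistics* **52**.

Stone, C. J. (1982), 'Optimal global rates of convergence for nonparametric regression', *The Annals of Statistics* **10**.

Tang, R. and Yang, Y. (2025), 'Minimax optimal rates for regression on manifolds and distributions', arXiv:2506.07504.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

Wu, R., Uehara, M. and Sun, W. (2023), 'Distributional offline policy evaluation with predictive error guarantees', *International Conference on Machine Learning*.

Wyner, A. D. (1975), 'The wire-tap channel', *Bell System Technical Journal* **54**.

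Xie, T. and Jiang, N. (2021), 'Batch value-function approximation with only realizability', *International Conference on Machine Learning*.

Yatracos, Y. G. (1985), 'Rates of convergence of minimum distance estimators and Kolmogorov's entropy', *The Annals of Statistics* **13**.

## Appendix

### A Auxiliary Facts

We use two classical inequalities.

- **Bernstein's inequality** (Nikol'skii, 1975). If $f$ is bounded and its Fourier transform is supported in $[-M,M]^m$, then $\|\partial_if\|_\infty\le M\|f\|_\infty$.
- **Markov's inequality** (DeVore and Lorentz, 1993). On an interval of length $a$, a polynomial $\Pi$ of degree at most $k$ satisfies $\|\Pi'\|_\infty\le2k^2\|\Pi\|_\infty/a$.

We also need the inverse of the rate. For $0<\varepsilon\le1$ and $h=\varepsilon^{1/\beta}$, define

$$\Psi_p(\varepsilon)=\varepsilon^{-2}h^{-d}\max_{\varepsilon\le\ell\le h}\frac{\ell^2}{(\ell\vee L^{-1})^p}. \tag{5}$$

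The ratio increases up to $\ell=1/L$ and is nonincreasing afterwards. Considering the cases $1/L\le\varepsilon$, $\varepsilon\le1/L\le h$ and $1/L\ge h$ gives

$$\Psi_p(\varepsilon)=\min\{\varepsilon^{-p-d/\beta},\ L^{p-2}\varepsilon^{-2-d/\beta},\ L^p\varepsilon^{-2-(d-2)/\beta}\}.$$

Thus $\Psi_p(r_p(n,L))=n$. For $d\ge2$, every power of $1/\varepsilon$ here is at least two, so

$$\Psi_p(t\varepsilon)\le t^{-2}\Psi_p(\varepsilon)\qquad(1\le t\le1/\varepsilon). \tag{6}$$

Finally, $n^{-1/2}\le r_p(n,L)\le n^{-\beta/(p\beta+d)}$ for every $L$.

### B Proofs of the Lemmas

**Proof of Lemma 1.** A derivative of order $k\ge1$ of $\vartheta^{-1}f(r+\gamma\,\cdot)$ is bounded by $\vartheta^{k-1}\ell_j^{1-k}$. This equals $\ell_{j-1}^{1-k}$ if $j\ge1$, and is at most one if $j=0$. For $j\ge1$, the function itself is bounded by $\ell_j/\vartheta=\ell_{j-1}$. ∎

**Proof of Lemma 2.** Take a real Schwartz function $\varphi$ with integral one and Fourier transform supported in $[-1,1]^m$. For a 1-Lipschitz $g$, let $g_j=g*\{\ell_j^{-m}\varphi(\cdot/\ell_j)\}$. Then $\|g-g_j\|_\infty\lesssim\ell_j$.

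For $j\ge1$, the function $g_j-g_{j-1}$ is bounded by $C\ell_j$ and has spectrum in $[-1/\ell_j,1/\ell_j]^m$. By Bernstein's inequality it lies in $C\mathcal F_j$. The same inequality, applied to the bounded functions $\partial_ig_0$, gives $g_0\in C\mathcal F_0$. Now integrate

$$g=g_0+\sum_{j=1}^J(g_j-g_{j-1})+(g-g_J)$$

against $\mu-\nu$, and use $\ell_J<2\varepsilon$. ∎

**Proof of Lemma 3.** Write $\ell=\ell_j$, $\kappa=\kappa_j$ and $g=\mathbb G(\cdot,s,a)$. Partition $[0,1]^m$ into cubes of side $1/\lceil1/\kappa\rceil$. Let $\widetilde g$ be the coordinatewise $L^2$ projection of $g$ onto piecewise polynomials of total degree at most $v$. By rescaling each cube, the projection is bounded in the uniform norm independently of $\kappa$. Taylor's theorem then gives $\|g-\widetilde g\|_\infty\lesssim\kappa^\beta$.

We claim that

$$|\mathbb Ef(g(\mathbf Z))-\mathbb Ef(\widetilde g(\mathbf Z))|\lesssim\varepsilon\qquad\text{for all }f\in\mathcal F_j. \tag{7}$$

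If $\ell\le h$, then $\kappa^\beta=\varepsilon$, and (7) follows because $f$ is Lipschitz.

If $\ell>h$, then $\kappa=(h\ell)^{1/2}\le\ell$, and

$$f(\widetilde g)-f(g)=\nabla f(g)\cdot(\widetilde g-g)+O(\kappa^{2\beta}/\ell).$$

On a cube with corner $z_0$, substitute $z=z_0+\ell x$. The function $x\mapsto\partial_if(g(z_0+\ell x))$ is the composition of

$$y\mapsto\partial_if(g(z_0)+\ell y)\qquad\text{with}\qquad x\mapsto\{g(z_0+\ell x)-g(z_0)\}/\ell.$$

The first map and all its derivatives are bounded by one. The second has bounded $C^\beta$ norm on the rescaled cube, because $\beta\ge1$, $\ell\le1$, and that cube has side at most $\kappa/\ell\le1$. Hence, on each cube, $\partial_if(g)$ is within $C(\kappa/\ell)^\beta$ of a polynomial of degree at most $v$. Such polynomials are orthogonal to $\widetilde g_i-g_i$. The left side of (7) is therefore at most

$$C\kappa^{2\beta}(\ell^{-\beta}+\ell^{-1})\lesssim h^\beta=\varepsilon.$$

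Expansion in the tensor Legendre basis shows that $\widetilde g_i$ depends only on the variables on which $g_i$ depends. Thus $\widetilde g$ is specified by the sets of active variables and $O(\kappa^{-d})$ bounded coefficients of uniformly bounded local basis functions. Round these coefficients to multiples of $\varepsilon$. This yields a finite set $\mathcal N$ of laws, with $\log|\mathcal N|\lesssim\kappa^{-d}\Lambda$, that approximates every law in $\mathcal M$ within $C\varepsilon$ in $\Delta_j$.

For each ordered pair in $\mathcal N$, choose an $f\in\mathcal F_j$ attaining $\Delta_j$ within $\varepsilon$. These functions form $\mathcal H_j$, and the triangle inequality completes the proof. ∎

**Proof of Lemma 4.** We may assume that the cell contains two distinct states, so $1/L\le w_j$. Let $c\le1$ be a small constant and $C_*\ge1/c$. Choose a closed cube $Q\subset[0,1]^p$ of side $cu_j$ containing the cell, and fix $s_0\in Q$.

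Since $u_j^\beta\le\varepsilon$, Taylor expansion in the state gives, uniformly in $z$ and $s\in Q$,

$$\mathbb G(z,s,a)=\mathbb G(z,s_0,a)+P_z(s)+O(\varepsilon).$$

Here $P_z$ is a polynomial of degree at most $v$ with $P_z(s_0)=0$. For small $c$, we have $\|P_z(s)\|_1\le Ccu_j\le\ell_j$ on $Q$.

Expand $f(\mathbb G(z,s_0,a)+P_z(s))$ about $\mathbb G(z,s_0,a)$ to degree $\Lambda$. The remainder is at most

$$\frac{\ell_j^{-\Lambda}\|P_z(s)\|_1^{\Lambda+1}}{(\Lambda+1)!}\le2^{-\Lambda}\le\varepsilon.$$

Integrate over $z$ and repeat for $\mathbb G'$. We obtain a polynomial $\Pi$ of degree at most $\beta\Lambda$ with $\sup_Q|F-\Pi|\lesssim\varepsilon$.

Markov's inequality in each coordinate shows that, for $s,s'\in Q$ with $\|s-s'\|_\infty\le w_j$,

$$|\Pi(s)-\Pi(s')|\le\frac{2p\beta^2}{cC_*}\sup_Q|\Pi|\le\frac{1-\vartheta}{4}\sup_Q|\Pi|, \tag{8}$$

provided that $C_*$ is large. Since $1/L\le w_j\le cu_j$, every point of $Q$ is within sup-distance $w_j$ of a point of $Q\cap\mathcal S$. Thus (8) implies

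$$\sup_Q|\Pi|\le2\sup_{Q\cap\mathcal S}|\Pi|\le2\sup_{\mathcal S}|F|+C\varepsilon.$$

Substituting this into (8) proves the lemma. ∎

### C Proofs of the Upper Bounds

**Proof of Theorem 1.** Let

$$D=\max_{j\le J}\ \sup_{s\in\mathcal S,\,a\in\mathcal A}\Delta_j\{\eta_{\mathbb G}(s,a),\eta^\pi(s,a)\}<\infty.$$

By Lemma 3, there are $j,s_0,a$ and $f\in\mathcal H_j$ such that $F(s)=\int f\,d\{\eta_{\mathbb G}(s,a)-\eta^\pi(s,a)\}$ satisfies $F(s_0)\ge D-C\varepsilon$. Also $|F|\le D$ on $\mathcal S$. By Lemma 4,

$$F\ge\frac{1+\vartheta}{2}D-C\varepsilon$$

on the cell $B\in\mathcal B_j$ containing $s_0$.

By Lemma 1, the next-state terms of $\delta_{i,t}(\mathbb G,f)$ and $\delta_{i,t}(\mathbb G^\pi,f)$ differ by at most $\vartheta D$, whatever the observed reward and next state. Hence, for every $(i,t)\in I(B,a)$,

$$\delta_{i,t}(\mathbb G^\pi,f)-\delta_{i,t}(\mathbb G,f)\ge F(S_{i,t})-\vartheta D\ge\frac{1-\vartheta}{2}D-C\varepsilon.$$

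Averaging gives $D\lesssim\widehat W(\mathbb G)+\widehat W(\mathbb G^\pi)+\varepsilon$. Apply Lemma 2 with $J+1\lesssim\log(1/\varepsilon)$. ∎

**Proof of Theorem 2.** For large $n$, we have $n^{-1/2}\le\varepsilon<1/2$. Thus $J,\Lambda\lesssim\log n$, and there are at most $n^C$ cells in total. By (6), $n\ge\Psi_p(\varepsilon)\log^{2p+2}n$.

*Step 1: cell masses.* A half-open subinterval of $[0,1)$ of length $w$ that meets a finite grid contains at least $\max(1,\lfloor wL\rfloor)$ grid points. Hence $\lambda(B)\ge2^{-p}(w_j\vee L^{-1})^p$ for $B\in\mathcal B_j$, and this also holds for $L=\infty$. Taking $\ell=u_j$ in (5) gives

$$n\lambda(B)\gtrsim(u_j/\varepsilon)^2h^{-d}\log^2n\ \ge\ (\ell_j/\varepsilon)^2\kappa_j^{-d}\log^2n. \tag{9}$$

The second inequality is an equality if $\ell_j\le h$. Otherwise it follows from $\ell_j^2\kappa_j^{-d}=h^{2-d}(\ell_j/h)^{2-d/2}$ and $d\ge4$.

*Step 2: cell counts.* Choose an integer $k\lesssim\log n$ with $C_0\rho^k\le n^{-3}$. Assumption 5 and convexity of TV give

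$$\mathbb E\|\mathrm{Law}(X_{t+k}\mid X_t)-\mathrm{Law}(X_{t+k})\|_{\rm TV}\le2n^{-3}.$$

Split the variables $X_{i,t}$ into groups according to $t$ modulo $k$. By the Markov property and telescoping, a group of size $n'$ has joint law within TV distance $2n'n^{-3}$ of the product of its marginals. These errors sum to at most $2n^{-2}$.

A sum $V$ of independent indicators with total mean $\mu$ satisfies $\mathbb Ee^{-V}\le e^{-\mu/2}$, so $\Pr(V\le\mu/2-x)\le e^{-x}$. Take $x=C\log n$ and a union bound over cells and actions within each group. Summing over groups, with probability at least $1-1/(2n)$,

$$|I(B,a)|\ge c_0n\lambda(B)/2-C\log^2n\ge c_0n\lambda(B)/4=:n_B$$

for all cells and actions. The last inequality uses the first bound in (9), $u_j\ge\varepsilon$, and $h\to0$.

*Step 3: the residual at the truth.* Fix $j$, $B\in\mathcal B_j$, $a$ and $f\in\mathcal H_j$. Order the transitions trajectory by trajectory. By (3), $\delta_{i,t}=\delta_{i,t}(\mathbb G^\pi,f)$ has mean zero given the past and $X_{i,t}$.

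Moreover, $|\delta_{i,t}|\le C_1\ell_j$ almost surely. For $j\ge1$ this follows from $\|f\|_\infty\le\ell_j$. For $j=0$, (3) shows that both arguments of the Lipschitz function $f$ lie in $[-K,K]^m$ almost surely.

By Hoeffding's lemma, the running product of

$$\exp\big[\mathbb I\{(i,t)\in I(B,a)\}\,(x\delta_{i,t}-x^2C_1^2\ell_j^2/2)\big]$$

is a supermartingale. Taking $x=\pm\varepsilon/(C_1\ell_j)^2$ and using (9),

$$\Pr\Big(\Big|\sum_{I(B,a)}\delta_{i,t}\Big|>\varepsilon|I(B,a)|,\ \ |I(B,a)|\ge n_B\Big)\le2e^{-n_B\varepsilon^2/(2C_1^2\ell_j^2)}\le2e^{-c\kappa_j^{-d}\log^2n}.$$

Since $\log|\mathcal H_j|\lesssim\kappa_j^{-d}\log n$ and $\kappa_j\le1$, these probabilities sum to at most $1/(2n)$ for large $n$.

*Step 4: conclusion.* With probability at least $1-1/n$, all $I(B,a)$ are nonempty and $\widehat W(\mathbb G^\pi)\le\varepsilon$. The loss $\widehat W$ is $2m$-Lipschitz in the coordinatewise uniform norm, so $\widehat W(\widehat{\mathbb G}^\pi)\lesssim\varepsilon$. Theorem 1 completes the proof. ∎

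### D Proof of Theorem 3

Set $\varepsilon=c_1r_q(n,L)\log^{-q/2}n$ for a small constant $c_1$, and let $h=\varepsilon^{1/\beta}$. Let $\ell\in[\varepsilon,h]$ attain the maximum defining $\Psi_q(\varepsilon)$, and put $\zeta=\varepsilon/\ell\le1$. By (6),

$$\Psi_q(\varepsilon)\ge c_1^{-2}n\log^qn. \tag{10}$$

*Step 1: the generators.* For $\sigma\in\{0,1\}^q$, choose disjoint closed intervals $H_\sigma=[t_\sigma,t_\sigma+2^{-q-1}]\subset(0,1)$. Fix smooth functions $\iota,\chi_1,\dots,\chi_q$ on $[0,1]$ such that

$$\iota(t)=t-t_\sigma,\qquad\chi_j(t)=\sigma_j\qquad(t\in H_\sigma).$$

Fix a nonzero smooth $\psi\ge0$ supported in $[1/4,3/4]^d$, with $\|\partial_1\psi\|_\infty\le1/2$.

Let $\mathcal K=\{0,\dots,\lfloor2^{-q-1}/h\rfloor-1\}^d$, so $|\mathcal K|\asymp h^{-d}$ for large $n$. With $e_1$ the first unit vector, the cubes

$$Q_{\sigma,k}=t_\sigma e_1+h(k+[0,1)^d),\qquad k\in\mathcal K,$$

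are disjoint, and $Q_{\sigma,k}\subset H_\sigma\times[0,1]^{d-1}$. Write $\bar z=(z_1,\dots,z_d)$ and $|\sigma|=\sum_j\sigma_j$. For $\omega\in\{-1,1\}^{\mathcal K}$, define

$$\begin{aligned}
g_1^\omega(z,s)&=\frac\ell h\,\iota(z_1)+\varepsilon\sum_{\sigma,k}(-1)^{|\sigma|}\omega_k\,\psi\Big(\frac{\bar z-t_\sigma e_1}{h}-k\Big),\\
g_i^\omega(z,s)&=z_i\qquad(2\le i\le d),\\
g_{d+j}^\omega(z,s)&=s_jz_{d+j}+\ell\chi_j(z_1)\qquad(1\le j\le q).
\end{aligned}$$

Any remaining coordinates are zero. Each coordinate has at most $d$ arguments, since $d\ge3$, and is affine in $s$. The $C^\beta$ norms are uniformly bounded, because $\ell\le h\le1$, $\varepsilon=h^\beta$, and the bumps have supports separated by a distance of order $h$. Choose a constant $c_K>0$ such that the norms of $c_Kg^\omega$ are at most $K$. Let $\mu_s^\omega$ be the law of $y=g^\omega(\mathbf Z,s)$.

*Step 2: the decision processes.* Action $1$ in state $s$ gives the reward $c_Kg^\omega(\mathbf Z,s)$, with fresh noise. All other actions give zero. The initial state and every next state are drawn independently from $\lambda$. The behavior policy is uniform, and the target policy always chooses action $0$.

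The return then equals the first reward, for every $\gamma$. Assumptions 1–5 hold with $\mathbb G^\pi(z,s,a)=c_K\mathbb I(a=1)g^\omega(z,s)$. It suffices to bound from below the error in estimating $\mu_{\mathbf 0}^\omega$.

*Step 3: the law within a cube.* Let $\nu_\pm$ be the law of $V\pm\zeta\psi(V)e_1$, where $V$ is uniform on $[0,1]^d$. These maps are diffeomorphisms of the unit cube that preserve $[1/4,3/4]^d$ and fix its complement. Their Jacobians are $1\pm\zeta\partial_1\psi$. The densities of $\nu_\pm$ thus lie in $[2/3,2]$ and differ from one by at most $\zeta$. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives

$$\mathrm{KL}(\nu_\pm\|\nu_\mp)\le6\zeta^2. \tag{11}$$

Given $\bar{\mathbf Z}\in Q_{\sigma,k}$, the vector

$$U_k(y)=(y_1/\ell,\ y_2/h,\dots,y_d/h)-k$$

has law $\nu_{(-1)^{|\sigma|}\omega_k}$. Under the same conditioning, the variables $y_{d+j}=s_jZ_{d+j}+\ell\sigma_j$ are independent of each other and of $U_k(y)$.

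*Step 4: information.* The two possible laws of $y_{d+j}$ have TV distance $\tau(s_j)=\min(1,\ell/s_j)$, where $\tau(0)=1$. Each is therefore a mixture of a common law, with weight $1-\tau(s_j)$, and a law depending on $\sigma_j$.

Consider the following observation $O$. If $\bar{\mathbf Z}$ lies in no cube, $O$ records this fact and $y$, whose conditional law does not involve $\omega$. If $\bar{\mathbf Z}\in Q_{\sigma,k}$, then $O$ records $k$ and $U_k(y)$, and reveals each bit $\sigma_j$ independently with probability $\tau(s_j)$. By the mixture representation, $y$ can be simulated from $(O,s)$ without knowing $\omega$.

Let $\omega,\omega'$ differ only at $k$. The laws of $O$ can differ only on the event that the recorded index is $k$, which has probability $2^qh^d$. Given this event, $\sigma$ is uniform. If some bit is hidden, the parity is uniform given the revealed bits, so $U_k(y)$ has conditional law $(\nu_++\nu_-)/2$ under both hypotheses. If every bit is revealed, (11) applies. By data processing,

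$$\mathrm{KL}(\mu_s^\omega\|\mu_s^{\omega'})\le6\cdot2^qh^d\zeta^2\prod_{j=1}^q\tau(s_j). \tag{12}$$

Since $\tau$ is nonincreasing, its mean under one coordinate of $\lambda$ is at most

$$L^{-1}+\int_0^1\tau(t)\,dt=L^{-1}+\ell\log(e/\ell)\lesssim(\ell\vee L^{-1})\log n.$$

By (10), the laws $\mathbb P_\omega$ of the full data therefore satisfy

$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})\lesssim nh^d\frac{\varepsilon^2}{\ell^2}(\ell\vee L^{-1})^q\log^qn=\frac{n\log^qn}{\Psi_q(\varepsilon)}\le c_1^2. \tag{13}$$

For small $c_1$, Pinsker's inequality gives $\|\mathbb P_\omega-\mathbb P_{\omega'}\|_{\rm TV}\le1/2$.

*Step 5: separation at the origin.* Take a smooth $\varphi$ with compact support in $(0,1)^d$ and $\varphi(x)=x_1$ on $[1/4,3/4]^d$. By Step 3,

$$\int\varphi\,d\nu_\pm=\int\varphi\pm\zeta\int\psi.$$

Let $\xi$ be the piecewise linear function equal to $(-1)^i$ at each integer $i$, and define

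$$f_k(y)=\ell\,\xi\Big(\sum_{j=1}^qy_{d+j}/\ell\Big)\,\varphi(U_k(y)).$$

The $f_k$ have disjoint supports. Since $\ell\le h$, every sum $\sum_k\pm f_k$ is $C$-Lipschitz. Hence, for any laws $\mu,\mu'$,

$$\sum_k\Big|\int f_k\,d(\mu-\mu')\Big|\lesssim W_1(\mu,\mu'). \tag{14}$$

At $s=\mathbf 0$ and on $Q_{\sigma,k'}$, the factor involving $\xi$ equals $(-1)^{|\sigma|}$, and $f_k(y)=0$ unless $k'=k$. Summing over $\sigma$ gives

$$\int f_k\,d\mu_{\mathbf 0}^\omega=a_k+\omega_k\,2^qh^d\varepsilon\int\psi.$$

Here $a_k$ is the contribution from outside the cubes, which does not depend on $\omega$.

Given an estimator $\widehat\mu$, let $\widehat\omega_k$ be the sign of $\int f_k\,d\widehat\mu-a_k$, with ties broken arbitrarily. By (14),

$$W_1(\widehat\mu,\mu_{\mathbf 0}^\omega)\gtrsim h^d\varepsilon\sum_k\mathbb I(\widehat\omega_k\ne\omega_k).$$

Under the uniform prior on $\omega$, Step 4 shows that each sign is wrong with probability at least $1/4$. The Bayes risk is thus at least $c|\mathcal K|h^d\varepsilon\gtrsim\varepsilon$. This proves the bound, within the first stated subclass.

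*Step 6: known deterministic rewards when $L=\infty$.* Define $g^0$ and $\mu_s^0$ by setting all $\omega_k=0$. By Step 3, $\mu_s^\omega$ and $\mu_s^0$ are mixtures with equal weights whose corresponding components have density ratio in $[2/3,2]$. Hence $p_\omega(s,y)=(d\mu_s^\omega/d\mu_s^0)(y)$ has a jointly measurable version with values in $[2/3,2]$.

Fix a Borel map $\Xi:[0,1)^p\to[0,1]^m$ carrying $\lambda$ to the uniform law. Use the known reward

$$R_t=c_K\,\mathbb I(A_t=1)\,g^0(\Xi(S_{t+1}),S_t).$$

After action $1$ in state $s$, let the next state have density $s'\mapsto p_\omega(s,g^0(\Xi(s'),s))$. After any other action, let it be uniform. Keep the policies and the initial law of Step 2.

The return distributions are unchanged. The likelihood ratio of a transition depends only on its starting state, action and reward, so the conditional divergence still obeys (12). Every transition density lies in $[2/3,2]$. The lower bound $2/3$ gives Assumption 4, and gives Assumption 5 with the bound $3^{-k}$ by Doeblin's coupling. The upper bound $2$ shows, by the chain rule, that the bound in (13) at most doubles. Step 5 then applies unchanged. ∎
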